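# Values of Entropy-Regularized Stochastic Games from a Single Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an entropy-regularized stochastic game, each of two opponents is rewarded for the causal entropy of its strategy as well as for its payoff. Savas, Ahmadi, Tanaka and Topcu showed that the $N$-stage and the discounted game have values, attained by Markovian and stationary strategies, respectively. The usual proof combines a minimax theorem with a fixed-point theorem. In this paper, we give a proof that needs neither. We maximize the sum of the payoffs that player 1 can secure from the different states, and let player 2 answer with the logit reply. A profitable deviation against this reply would increase the sum, so none exists. The proof allows history-dependent strategies and unequal regularization parameters, and it uses only compactness, concavity of entropy and a telescoping sum.

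## I. Introduction

In a zero-sum stochastic game [1], the simultaneous actions of two players determine both a payment between them and the law of the next state. Savas et al. [2] add the causal entropy of each player's strategy to that player's objective, as a hedge against errors in the transition model. Their main result is that the regularized game has a value. Markovian strategies attain it over $N$ stages [2, Proposition 1 and Theorem 1], and stationary strategies attain it under discounting [2, Theorem 2].

The simplest earlier proof we know follows Shapley [1], [3] and has four steps:

1. A minimax theorem for concave-convex functions solves the one-shot games.
2. Their values define an operator, which is shown to be a contraction.
3. Banach's theorem gives a fixed point of this operator.
4. A telescoping sum shows that the fixed point is the value.

The proof in [2] also includes a separate reduction from history-dependent to Markovian strategies.

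In this paper, we replace the first three steps by one short argument, Proposition 1. Because of the regularization, player 2 has an explicit best reply that depends continuously on the mixed action of player 1. This lets us obtain the value and both optimal strategies, at all states together, from a maximizer of one linear function on a compact set. We use no derivatives, multipliers or separating hyperplanes, and we quote no result from game theory. We keep the fourth step, which applies directly to history-dependent opponents.

**Related work.** The contraction method is applied to regularized games in [4] and [5] as well as in [2]. Algorithms for equal regularization parameters are studied in [6] and [7]. Equilibria can also be obtained from the theorems of Brouwer or Kakutani, as for quantal response equilibria [8] and general-sum stochastic games [9], but this moves the difficulty into a deeper theorem. Calder [10], following Nikaidô [11], gives an elementary proof of the concave-convex minimax theorem by varying an integral of squared gaps. That proof supplies only the first of the four steps.

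Our argument combines two classical ideas, and these are the closest earlier work. The first is to describe the discounted value by a nonlinear program with a linear objective. For unregularized games this is due to Rothblum [12]; see also [13]–[15]. As we recall, Vrieze also derived the existence of the value from the Kuhn–Tucker conditions of such a program. The underlying principle, that a largest subsolution is a solution, is familiar from Tarski [16].

The second idea is to move a maximin point along a segment and follow the opponent's unique best reply. It is a textbook proof of the minimax theorem under strict convexity [17], [18, Ch. VI].

Our contribution is to apply this perturbation directly at the optimum of the program, where a single contradiction gives both the saddle point and the fixed point. We are not aware of an earlier proof in this form.

## II. Background

**Notation:** For a finite set $\mathcal A$, let $\Delta(\mathcal A)$ be its probability simplex. The entropy $H(p)=-\sum_a p(a)\log p(a)$, with $0\log 0=0$, is continuous and strictly concave, and $0\le H(p)\le\log|\mathcal A|$. For $q,\hat q\in\Delta(\mathcal A)$ with $\hat q$ positive, let $D(q\|\hat q)=\sum_a q(a)\log\big(q(a)/\hat q(a)\big)$. The inequality $\log s\le s-1$ gives $D(q\|\hat q)\ge0$, with equality exactly when $q=\hat q$.

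### A. Two-Player Stochastic Games

The state set $\mathcal X$ and the action sets $\mathcal U$ and $\mathcal W$ are finite and nonempty. The initial state $X_1$ has law $\mu_1$. At stage $t$, both players know the history
$$Y_t=(X_1,U_1,W_1,\dots,X_{t-1},U_{t-1},W_{t-1},X_t).$$
Strategies $\boldsymbol\sigma=(\sigma_1,\sigma_2,\dots)$ and $\boldsymbol\tau=(\tau_1,\tau_2,\dots)$ prescribe the mixed actions
$$p_t=\sigma_t(Y_t)\in\Delta(\mathcal U),\qquad q_t=\tau_t(Y_t)\in\Delta(\mathcal W).$$
Given $Y_t$, the actions $U_t\sim p_t$ and $W_t\sim q_t$ are independent. Player 2 pays $\mathcal R(X_t,U_t,W_t)$ to player 1, and $X_{t+1}$ is drawn from $\mathcal P(\cdot\,|X_t,U_t,W_t)$. A strategy is *Markovian* if its rule at stage $t$ depends only on $X_t$. It is *stationary* if, in addition, this rule is the same for all $t$.

Player 1 maximizes an evaluation function $f$, and player 2 minimizes it. We call $(\boldsymbol\sigma^\star,\boldsymbol\tau^\star)$ an *equilibrium with value $v$* if
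$$f(\boldsymbol\sigma,\boldsymbol\tau^\star)\le v\le f(\boldsymbol\sigma^\star,\boldsymbol\tau)\qquad\text{for all }\boldsymbol\sigma,\boldsymbol\tau. \tag{1}$$
Each player can then secure $v$, so
$$\max_{\boldsymbol\sigma}\min_{\boldsymbol\tau}f=\min_{\boldsymbol\tau}\max_{\boldsymbol\sigma}f=v. \tag{2}$$
If the equilibrium is Markovian or stationary, then (1), and hence (2), remains true when both players are restricted to that class. The inner extrema in (2) are attained in all our cases, because each strategy class is a compact product of simplices and our evaluation functions are continuous.

### B. Causal Entropy

The causal entropies of the two strategies over $N$ stages are the sums of conditional entropies $\sum_{t\le N}H(U_t|Y_t)$ and $\sum_{t\le N}H(W_t|Y_t)$. Since $p_t$ and $q_t$ are the conditional laws of $U_t$ and $W_t$ given $Y_t$,
$$H(U_t|Y_t)=\mathbb E\,H(p_t),\qquad H(W_t|Y_t)=\mathbb E\,H(q_t).$$
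Causal entropy can therefore be counted as part of the stage payoff.

## III. Problem Statement

Fix $\beta_1,\beta_2\in(0,\infty)$. The regularized stage payoff is
$$r(x,p,q)=\sum_{u,w}p(u)q(w)\mathcal R(x,u,w)+\frac{H(p)}{\beta_1}-\frac{H(q)}{\beta_2}.$$
It satisfies $|r|\le M$, where $M=\max|\mathcal R|+\beta_1^{-1}\log|\mathcal U|+\beta_2^{-1}\log|\mathcal W|$.

Write $r_t=r(X_t,p_t,q_t)$. For a terminal payoff $\mathcal R_f\in\mathbb R^{\mathcal X}$ and a discount factor $0<\gamma<1$, the two evaluation functions of [2] are
$$\Phi_N(\boldsymbol\sigma,\boldsymbol\tau)=\mathbb E\Big[\sum_{t=1}^N r_t+\mathcal R_f(X_{N+1})\Big],\qquad
\Phi_\infty(\boldsymbol\sigma,\boldsymbol\tau)=\mathbb E\Big[\sum_{t=1}^\infty\gamma^{t-1}r_t\Big].$$

**Problem 1:** Find a Markovian equilibrium for $\Phi_N$.

**Problem 2:** Find a stationary equilibrium for $\Phi_\infty$.

In both problems, (1) must hold against all history-dependent strategies.

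## IV. Existence of Values and Computation of Optimal Strategies

We first study one-shot games and then deduce both theorems. To treat the two cases together, we allow $0\le\gamma\le1$, with $\gamma=1$ in the $N$-stage game.

### A. One-Shot Games

For a continuation payoff $V\in\mathbb R^{\mathcal X}$, let
$$\rho_V(x,u,w)=\mathcal R(x,u,w)+\gamma\sum_{x'}\mathcal P(x'|x,u,w)V(x'),$$
$$\mathcal L(V)(x,p,q)=\sum_{u,w}p(u)q(w)\rho_V(x,u,w)+\frac{H(p)}{\beta_1}-\frac{H(q)}{\beta_2}.$$
The function $\mathcal L$ is continuous, nondecreasing in $V$ and concave in $p$. For fixed $V$ and $x$, the *logit reply* to $p$ is
$$\hat q_p(w)=\frac1{Z_p}\exp\Big(-\beta_2\sum_u p(u)\rho_V(x,u,w)\Big), \tag{3}$$
where $Z_p$ makes the entries sum to one. It is continuous in $p$. Substituting (3) into the definition of $D$ gives
$$\mathcal L(V)(x,p,q)=\frac{H(p)}{\beta_1}-\frac{\log Z_p}{\beta_2}+\frac{D(q\|\hat q_p)}{\beta_2}, \tag{4}$$
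so $\hat q_p$ minimizes $\mathcal L(V)(x,p,\cdot)$.

Let $V,V'\in\mathbb R^{\mathcal X}$, $\sigma\in\Delta(\mathcal U)^{\mathcal X}$ and $\tau\in\Delta(\mathcal W)^{\mathcal X}$. We say that $(V,\sigma,\tau)$ *solves* $\mathcal L(V')$ if
$$\mathcal L(V')(x,p,\tau(x))\le V(x)\le\mathcal L(V')(x,\sigma(x),q)\qquad\text{for all }x,p,q. \tag{5}$$

**Proposition 1:** If $0\le\gamma<1$, then some triple $(V,\sigma,\tau)$ solves $\mathcal L(V)$.

**Proof:** Put $C=M/(1-\gamma)$, so that $|\mathcal L(V)|\le M+\gamma C=C$ whenever $\|V\|_\infty\le C$. Over $V\in[-C,C]^{\mathcal X}$ and $\sigma\in\Delta(\mathcal U)^{\mathcal X}$, consider the problem
$$\text{maximize }\sum_xV(x)\quad\text{subject to}\quad V(x)\le\mathcal L(V)(x,\sigma(x),q)\ \text{ for all }x,q. \tag{6}$$
The feasible set is compact, and it is nonempty because $V\equiv-C$ is feasible with any $\sigma$. Take a maximizer $(V,\sigma)$, and let $\tau(x)$ be the logit reply to $\sigma(x)$. The right inequality in (5) is the constraint in (6).

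Suppose that the left inequality fails at some $x$ and $p$. Writing $\ell=\mathcal L(V)(x,\cdot,\cdot)$, we have $\ell(p,\tau(x))>V(x)$. Let $p_\varepsilon=(1-\varepsilon)\sigma(x)+\varepsilon p$, and let $q_\varepsilon$ be the logit reply to $p_\varepsilon$. Since $q_\varepsilon\to\tau(x)$ as $\varepsilon\to0$, we can fix $\varepsilon\in(0,1)$ with $\ell(p,q_\varepsilon)>V(x)$. Concavity and the constraint give
$$m:=\min_q\ell(p_\varepsilon,q)=\ell(p_\varepsilon,q_\varepsilon)\ge(1-\varepsilon)\,\ell(\sigma(x),q_\varepsilon)+\varepsilon\,\ell(p,q_\varepsilon)>V(x).$$
Define $(\tilde V,\tilde\sigma)$ by replacing $(V(x),\sigma(x))$ with $(m,p_\varepsilon)$ at this one state. Then $|m|\le C$ and, for all states $y$ and all $q$,
$$\tilde V(y)\le\mathcal L(V)(y,\tilde\sigma(y),q)\le\mathcal L(\tilde V)(y,\tilde\sigma(y),q),$$
where the second inequality holds because $\tilde V\ge V$. Thus $(\tilde V,\tilde\sigma)$ is feasible and has a larger sum, a contradiction. $\square$

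In particular, *$\mathcal L(V')$ has a solution for every $V'$ and every $\gamma\in[0,1]$.* To see this, apply Proposition 1 to the game with payoff $\rho_{V'}$ and discount factor $0$. The one-shot function of that game is $\mathcal L(V')$, whatever the continuation payoff.

### B. Entropy-Regularized $N$-Stage Games

The next proposition is the standard telescoping argument [1], [3].

**Proposition 2:** Suppose that $(V_t,\sigma_t^\star,\tau_t^\star)$ solves $\mathcal L(V_{t+1})$ for $t=1,\dots,n$. Then the Markovian strategies $\boldsymbol\sigma^\star=(\sigma_t^\star)$ and $\boldsymbol\tau^\star=(\tau_t^\star)$ form an equilibrium with value $\mathbb E\,V_1(X_1)$ for
$$F_n(\boldsymbol\sigma,\boldsymbol\tau)=\mathbb E\Big[\sum_{t=1}^n\gamma^{t-1}r_t+\gamma^nV_{n+1}(X_{n+1})\Big].$$

**Proof:** Let $\boldsymbol\sigma^\star$ play against any history-dependent $\boldsymbol\tau$. Since (5) holds for every $q$, it holds for $q_t=\tau_t(Y_t)$, and so
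$$\mathbb E\big[r_t+\gamma V_{t+1}(X_{t+1})\,\big|\,Y_t\big]=\mathcal L(V_{t+1})(X_t,\sigma_t^\star(X_t),q_t)\ge V_t(X_t).$$
We weight these inequalities by $\gamma^{t-1}$ and add their expectations. The terms in $V_2,\dots,V_n$ cancel, leaving $F_n(\boldsymbol\sigma^\star,\boldsymbol\tau)\ge\mathbb E\,V_1(X_1)$. In the same way, the left inequality in (5) gives $F_n(\boldsymbol\sigma,\boldsymbol\tau^\star)\le\mathbb E\,V_1(X_1)$ for every $\boldsymbol\sigma$. $\square$

**Theorem 1:** Every entropy-regularized $N$-stage game has a value, and a pair of Markovian strategies is an equilibrium for every initial law. In particular, restricting both players to Markovian strategies changes neither the max-min nor the min-max.

**Proof:** Take $\gamma=1$ and $V_{N+1}=\mathcal R_f$. For $t=N,\dots,1$, choose a solution $(V_t,\sigma_t^\star,\tau_t^\star)$ of $\mathcal L(V_{t+1})$. Then $F_N=\Phi_N$, and Proposition 2 applies. $\square$

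### C. Entropy-Regularized $\gamma$-Discounted Games

The Shapley operator is $\Psi(V)[x]=\max_p\min_q\mathcal L(V)(x,p,q)$. We need it only to state the conclusion.

**Theorem 2:** Let $0<\gamma<1$. There are a vector $V^\star$ with $\Psi(V^\star)=V^\star$ and a pair of stationary strategies that, for every initial law, is an equilibrium for $\Phi_\infty$ with value $\sum_x\mu_1(x)V^\star(x)$. In particular, restricting both players to stationary strategies changes neither the max-min nor the min-max.

**Proof:** Take $(V^\star,\sigma^\star,\tau^\star)$ from Proposition 1 and use it at every stage in Proposition 2, with $V_{n+1}=V^\star$. The resulting stationary pair satisfies (1) for every $F_n$, with $v=\mathbb E\,V^\star(X_1)$. Since
$$|F_n-\Phi_\infty|\le\gamma^n\Big(\|V^\star\|_\infty+\frac M{1-\gamma}\Big)\longrightarrow0,$$
it satisfies (1) for $\Phi_\infty$. Finally, (5) gives $\min_q\mathcal L(V^\star)(x,p,q)\le V^\star(x)$ for all $p$, with equality at $p=\sigma^\star(x)$. Hence $\Psi(V^\star)=V^\star$. $\square$

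Both theorems are now proved. For completeness, we also recover the computational statements of [2].

**Proposition 3:**

(a) For every $V'$, the solution $(V,\sigma,\tau)$ of $\mathcal L(V')$ is unique, and $V=\Psi(V')$. At each state, $V(x)$ and $\sigma(x)$ are the optimal value and the unique maximizer of the strictly concave problem
$$\max_{p\in\Delta(\mathcal U)}\ \frac{H(p)}{\beta_1}-\frac1{\beta_2}\log\sum_w\exp\Big(-\beta_2\sum_up(u)\rho_{V'}(x,u,w)\Big), \tag{7}$$
and $\tau(x)$ is the logit reply to $\sigma(x)$ for the continuation payoff $V'$.

(b) If $\gamma<1$, then $\|\Psi^k(V)-V^\star\|_\infty\le\gamma^k\|V-V^\star\|_\infty$ for all $V$ and $k\ge1$. In particular, $V^\star$ is the only fixed point of $\Psi$.

**Proof:** See Appendix A. $\square$

This justifies the algorithms of [2]. In the $N$-stage game, one solves (7) backward from $\mathcal R_f$. In the discounted game, one iterates (7) from any starting vector.

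**Remark:** Theorems 1 and 2 remain true when either or both of $\beta_1,\beta_2$ are infinite, with $1/\infty=0$. The only finiteness used in their proofs is $\beta_2<\infty$ in Proposition 1. For $\beta_2=\infty$, take the triples constructed there for $\beta_2=1,2,\dots$. They lie in one compact set, because $M$ does not increase with $\beta_2$, and (5) passes to the limit along a convergent subsequence. The case $\beta_1=\beta_2=\infty$ gives Shapley's theorem for discounted games and, for $N=1$, von Neumann's minimax theorem.

## V. A Numerical Example

Repeated matching pennies shows where the proof uses the regularization. There is one state, each player has two actions, and the payoff is $1$ if the actions agree and $-1$ otherwise. For $\sigma=(s,1-s)$, identity (4) turns the constraint in (6) into
$$(1-\gamma)V\le\frac{H(\sigma)}{\beta_1}-\frac1{\beta_2}\log\big(2\cosh(\beta_2(2s-1))\big).$$
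Both terms on the right are largest at $s=1/2$. Hence $\sigma^\star$ and its logit reply are uniform, and
$$V^\star=\Big(\frac1{\beta_1}-\frac1{\beta_2}\Big)\frac{\log2}{1-\gamma}.$$
For $\gamma=0.8$, $\beta_1=2$ and $\beta_2=10$, this is $2\log2\approx1.386$.

When $\beta_2=\infty$, the best reply jumps between the two pure actions as $s$ crosses $1/2$. Every mixed action is then a best reply to $\sigma^\star$, but only the uniform one is optimal for player 2. An arbitrary best reply would therefore not suffice in Proposition 1. The continuity supplied by the entropy term is what makes the reply optimal.

## VI. Conclusions and Future Work

We proved the value theorems of [2], including the sufficiency of Markovian and stationary strategies, from one maximization and one telescoping sum. Problem (6) serves here only to prove existence. Its constraints contain products of $\sigma$ and $V$, and we do not claim that it is convex. One could ask whether the improvement step in Proposition 1, with an explicit choice of $p$ and $\varepsilon$, yields an efficient algorithm.

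## Appendix A

**Proof of Proposition 3:** (a) Fix $x$ and let $g(p)=\min_q\mathcal L(V')(x,p,q)$. By (4), $g$ is the objective in (7). It is the sum of $H(p)/\beta_1$ and a minimum of affine functions of $p$, so it is strictly concave.

For any solution, (5) gives $g(p)\le V(x)\le g(\sigma(x))$ for all $p$. Hence $\sigma(x)$ is the unique maximizer of $g$, and $V(x)=\max g=\Psi(V')[x]$. Also by (5), $\tau(x)$ minimizes $\mathcal L(V')(x,\sigma(x),\cdot)$. By (4), the only minimizer is the logit reply.

(b) We have $|\mathcal L(V)-\mathcal L(V^\star)|\le\gamma\|V-V^\star\|_\infty$ at every $(x,p,q)$. Taking the minimum over $q$ and the maximum over $p$ preserves this bound. Since $\Psi(V^\star)=V^\star$, we obtain $\|\Psi(V)-V^\star\|_\infty\le\gamma\|V-V^\star\|_\infty$, and the claim follows by induction on $k$. $\square$
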